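\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}{Definition}

\begin{document}

\title{The cost of reusing a quantum warm start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov chain Monte Carlo methods are usually run to obtain many samples, the first of which serves as a warm start for the rest. Quantum walks produce a first sample from a Gibbs distribution in $\widetilde O(\ell\sqrt\tau)$ steps, where $\ell$ is the length of a cooling schedule and $\tau$ bounds the relaxation times, but reading this sample destroys the quantum state. We determine the black-box cost of further samples, up to logarithmic factors. Each further quantum sample, and each further independent classical sample, requires $\Omega(\ell\sqrt\tau)$ queries, even when many quantum samples are already available. If correlated samples are acceptable, the cost per effective sample is $\widetilde\Theta(\min\{\ell\sqrt\tau,\tau\})$, so for $\tau\le\ell^2$ there is no advantage over running the classical chain. The proofs rest on a description of what a quantum algorithm knows about a random graph: a forest whose trees can grow and shrink, but cannot divide. This description also gives an exponential lower bound for copying the stationary state of a random expander.
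\end{abstract}

\section{Introduction}

A Monte Carlo simulation is rarely run for the sake of a single sample. A more typical goal is a long list of configurations from a Gibbs distribution $\pi_\beta(x)=e^{-\beta H(x)}/Z(\beta)$ on a finite set $\Omega$, which can later be used to study quantities that were not chosen in advance. The first sample may be expensive. One way to obtain it is to pass through a cooling schedule $0=\beta_0<\dots<\beta_\ell$, running at each temperature a reversible Markov chain with relaxation time at most $\tau$. Later samples are cheaper, because the first provides a \emph{warm start}. If $X_1$ is drawn from $\pi:=\pi_{\beta_\ell}$ and $X_2,\dots,X_n$ are the next states of the last chain, then
\begin{equation}\label{eq:mse}
\E\bigg[\Big(\frac1n\sum_{i=1}^n f(X_i)-\E_\pi[f]\Big)^2\bigg]\le\frac{2\tau}{n}
\end{equation}
for every $f:\Omega\to[-1,1]$. Say that a random list has \emph{effective size} $k$ if the left-hand side is at most $1/k$ for every such $f$, as it is for $k$ independent samples. After the first sample, each effective sample thus costs $O(\tau)$ steps, however long the schedule was.

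A quantum computer can follow the schedule in $\widetilde O(\ell\sqrt\tau)$ quantum walk steps\footnote{A tilde suppresses factors polylogarithmic in $k$, $\ell$ and $\tau$.}, ending with the \emph{quantum sample} $\ket\pi=\sum_x\sqrt{\pi(x)}\ket x$~\cite{somma,wocjan,montanaro}. Measuring this state gives one sample and leaves no quantum warm start behind. Montanaro~\cite[Section 3.3]{montanaro} pointed to no-cloning as the obstacle to sharing such states between runs. There are two obvious ways to continue. We can follow the whole schedule again, at cost $\widetilde O(\ell\sqrt\tau)$ per sample, or revert to the classical chain, at cost $O(\tau)$ per effective sample. The no-cloning theorem does not by itself exclude anything better, since $\ket\pi$ is not an unknown state: it is determined by a chain which we are able to run. One might therefore hope to obtain $k$ samples in $\widetilde O((\ell+k)\sqrt\tau)$ steps.

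We show that the two obvious methods are optimal among black-box algorithms. Turning $j$ copies of $\ket\pi$ into $j+k$ copies requires $\Omega(k\ell\sqrt\tau)$ queries, even if classical samples are supplied for free and an exponentially small fidelity is accepted. The same bound holds for producing $j+k$ independent classical samples. Producing a list of effective size $k$ from scratch requires $\Omega(\ell\sqrt\tau+k\min\{\ell\sqrt\tau,\tau\})$ queries. In a long run, the quantum speedup per effective sample is therefore only $\max\{1,\sqrt\tau/\ell\}$ in the worst case, rather than $\sqrt\tau$.

These bounds allow the algorithm to read entire rows of the transition matrices in superposition, so they are not specific to any one definition of a quantum walk. The hard instances have $\ell=\Theta(\sqrt{\log|\Omega|})$, which up to logarithmic factors is the schedule length that always suffices~\cite{svv}. The bounds hold for $j$ and $k$ up to a small power of $|\Omega|$. Some such restriction is necessary, as $O(|\Omega|)$ queries reveal the whole instance.

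\subsection{Prior work}

Quantum walks~\cite{szegedy} were applied to cooling schedules by Somma et al.~\cite{somma} and by Wocjan and Abeyesinghe~\cite{wocjan}. Montanaro~\cite{montanaro} showed that the Chebyshev schedules of \v Stefankovi\v c, Vempala and Vigoda~\cite{svv} are suitable for this purpose. He met the problem of reusing warm starts when trying to compute the schedule itself. Harrow and Wei~\cite{harrow} avoided it by estimating expectations nondestructively, and Cornelissen and Hamoudi~\cite{ch} developed this approach further. These methods use one quantum sample for many estimates and then return it. They do not extract samples from it, and so are consistent with our results.

Producing many copies of a state is sometimes cheaper than repetition. Hamoudi~\cite{hamoudi} showed that $k$ copies of a state specified by an oracle for its $N$ amplitudes cost $\Theta(\sqrt{kN})$ queries, rather than $k\sqrt N$. Orsucci, Briegel and Dunjko~\cite{orsucci} avoid restarting a sequence of chains by rebuilding quantum samples, at a cost polynomial in $|\Omega|$. General direct product theorems for quantum queries~\cite{lee} concern $k$ separate inputs, whereas here all the samples come from one input. For a single run, Boixo and Somma~\cite{boixo} proved that following a path of eigenstates of a black-box Hamiltonian can take time proportional to its length divided by the gap.

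The closest no-cloning results are those of Aaronson~\cite{aaronson}, for a state given with a reflection about it, and of Aaronson and Christiano~\cite{ac}, for subspace states. Our oracle is more helpful in one respect: it lets the algorithm generate any number of classical samples from one. The quantum money proposal of Farhi et al.~\cite{farhi} rests on the belief that stationary states of Markov chains are nevertheless hard to copy. Lutomirski~\cite{lutomirski} related black-box counterfeiting to deciding whether two vertices lie in the same component, and Liu, Montgomery and Zhandry~\cite{lmz} proved security of such schemes under assumptions about finding paths. Ambainis, Childs and Liu~\cite{acl} proved a quantum lower bound for distinguishing expanders from disconnected graphs. We use a comparison of this kind in Section~\ref{sec:copy}.

Our main tool is built on Zhandry's method of recording queries~\cite{zhandry}, which Hamoudi and Magniez~\cite{hm} extended to biased bits. Chung et al.~\cite{chung} used the method to bound progress along a hash chain. Hiding vertices behind random names is an idea used by Childs et al.~\cite{childs}. Classically, it is standard that a short exploration of a random graph finds a forest~\cite{gr}, and that the hidden colours of a stochastic block model look locally like a Markov chain on a tree~\cite{mns}. Theorem~\ref{thm:forest} below is a quantum counterpart of these two facts.

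\subsection{Techniques}

\begin{table}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline Output & Worst-case queries & Lower bound\\ \hline
$k$ independent samples & $\widetilde\Theta(k\ell\sqrt\tau)$ & Theorem~\ref{thm:main}(a)\\
$k$ quantum samples & $\widetilde\Theta(k\ell\sqrt\tau)$ & Theorem~\ref{thm:main}(b)\\
A list of effective size $k$ & $\widetilde\Theta(\ell\sqrt\tau+k\min\{\ell\sqrt\tau,\tau\})$ & Theorem~\ref{thm:main}(c)\\ \hline
\end{tabular}
\end{center}
\caption{The quantum cost of many samples, given a Chebyshev cooling schedule of length $\ell$ and chains with relaxation time at most $\tau$.}
\label{tab:results}
\end{table}

The results are collected in Table~\ref{tab:results}. The hard chains are walks on a random graph with about $\ell\sqrt\tau$ layers, and cooling moves the Gibbs distribution from the first layers to the last. Vertices in the second half of the graph carry random keys, so their names cannot be guessed. Each vertex also has a hidden colour, which changes along only about a $1/\tau$ fraction of the edges.

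We purify the random graph and keep a record of the edges and keys which the algorithm has disturbed. Up to a small error, this record is a forest, and a query at a vertex can only attach leaves to it or remove leaves from it. A quantum sample appears as a tree with one vertex. A quantum walk moves this tree by growing a leaf and then erasing the old vertex, whereas a classical walk leaves its trail in the record. No query divides a tree in two.

Each new tree must therefore start in the first half of the graph and travel across the second half, one layer per query. Moreover, given the forest, the colours evolve along its edges as a Markov chain over which the algorithm has no control. Samples in the same tree have correlated colours unless long paths separate them. So every new sample has to be paid for with either a new tree or a long path.

Section~\ref{sec:graph} proves the statement about forests for a general class of random graphs. Section~\ref{sec:gibbs} applies it to Gibbs distributions, and Section~\ref{sec:copy} to copying a quantum sample when no cooling schedule is available.

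\section{Querying a random graph}
\label{sec:graph}

Fix a finite set $V$, some of whose elements are \emph{locked}, a power of two $K\ge2$, and a symmetric stochastic $m\times m$ matrix $R$. For each pair $uv$ of distinct vertices, fix $p_{uv}\in[0,p]$, where $mp\le1/2$. Let $\Delta\ge1$ be an upper bound on $\sum_u p_{uv}$ for all $v$. All of these parameters are known to the algorithm.

Independently for each $v$, choose a uniformly random \emph{colour} $c(v)\in[m]$ and a \emph{key} $s(v)$. The key is a uniformly random string of $\log_2K$ bits if $v$ is locked, and is empty otherwise. The \emph{name} of $v$ is $(v,s(v))$. Given the colours, make each pair $uv$ an edge independently with probability
\[ q_{uv}(c)=p_{uv}\,m\,R(c(u),c(v)). \]
The \emph{graph oracle} takes a string $(v,s)$ and adds an answer, modulo 2, to another register. If $s\ne s(v)$, the answer is zero. Otherwise it is the bit 1 followed by a block for each $u\ne v$, which equals $(1,s(u))$ if $uv$ is an edge and is zero if not. Thus one query reveals the names of all the neighbours. The algorithm may also be given $j$ copies of $\ket\pi=\sum_v\sqrt{\pi(v)}\ket{v,s(v)}$, where $\pi$ is a fixed distribution on $V$.

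\begin{dfn}
Let $F$ be a forest on a subset of $V$, and let $v$ be a vertex which is unlocked or belongs to $F$. A \emph{move at $v$} adds $v$ if it is absent, deletes some vertices whose only neighbour is $v$, and attaches to $v$ some vertices $u\notin F$ with $p_{uv}>0$. It may then delete $v$ if $v$ is isolated. A \emph{$(j,T)$-forest} is one obtained from at most $j$ isolated vertices by at most $T$ moves.
\end{dfn}

Moves never split or merge trees, and a new tree can start only at an unlocked vertex. Also, a $(j,T)$-forest has at most $T$ vertices of degree two or more. For a forest $F$, define a distribution on colourings by
\[ \mu_F(c)=m^{-|V|}\prod_{uv\in F}mR(c(u),c(v)). \]
To sample from $\mu_F$, give uniform colours to one vertex of each tree and to all vertices outside $F$, and take a step of $R$ along each edge.

\begin{thm}\label{thm:forest}
Suppose that an algorithm is given $j$ copies of $\ket\pi$, makes $T$ graph queries and outputs $n$ strings. Let $v_i$ be the vertex named by the $i$'th string, or $\bot$ if that string is not a name. Then the distribution of $(v_1,\dots,v_n,c)$ is within total variation distance
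\[ \eta:=\frac{2(T+n)}{\sqrt K}+7T\big(\sqrt j+T\sqrt{5\Delta}\big)(mp)^{1/4} \]
of a distribution of the following form. First draw, from some joint distribution, a $(j,T)$-forest $F$ and a list $v_1,\dots,v_n$ whose locked entries all belong to $F$. Then draw $c$ from $\mu_F$.
\end{thm}

\subsection{Recording the queries}

Defer all measurements, and purify the random choices using a colour register and a key register for each vertex and a qubit for each pair. Write $\ket{\hat y}$ for the Hadamard basis of a key register; an unlocked vertex has only the state $\ket{\hat0}$. Use the Hadamard basis for the answer register too. A query is then block diagonal with respect to the algorithm's registers. A block with input $(v,s)$ has the form
\[ O=I+P\otimes(\pm G-I),\qquad G=\bigotimes_{u\ne v}g_u,\qquad g_u=\proj0\otimes I+\proj1\otimes Z_u. \]
Here $P=\proj s$ acts on the key of $v$, the operator $g_u$ acts on the qubit $uv$ and the key of $u$, and $Z_u$ is a diagonal matrix of signs.

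The \emph{record space} consists of the pair qubits and key registers, without the colours. A \emph{record} is a basis state of this space, specified by the set $F$ of pairs whose qubit is 1 and by a Hadamard label $y(u)$ for each vertex. A vertex $u$ is \emph{occupied} if it meets $F$ or $y(u)\ne0$. We view a record as a graph on its occupied vertices. Put
\[ A(q)=\begin{pmatrix}\sqrt{1-q}&-\sqrt q\\ \sqrt q&\sqrt{1-q}\end{pmatrix}, \]
and note that $\|A(q)-I\|\le\sqrt{2q}$. On records which are forests, define
\[ J\ket F=\sum_c\sqrt{\mu_F(c)}\,\ket c\otimes\Big(\bigotimes_{e}A(q_e(c))\Big)\ket F, \]
with $J$ acting as the identity on the keys and on the algorithm's registers. This is an isometry. The purified initial state is $J\psi_0$, where $\psi_0$ has $F=\emptyset$. In each term of $\psi_0$, each copy of $\ket\pi$ changes the label of at most one vertex, so at most $j$ vertices are occupied.

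We now define an \emph{ideal query} on the record space, block by block. Let $F'$ be the set of edges of $F$ which do not meet $v$, and let $U$ be the set of their endpoints. The ideal query leaves $F'$ unchanged. For $u\in U$, set $\widehat g_u=g_u$. For $u\notin U\cup\{v\}$, set
\[ \widehat g_u=A_u^\dagger g_uA_u, \]
where $A_u$ applies $A(p_{uv})$ to the qubit $uv$ if $y(u)=0$, and does nothing otherwise. If $v$ is unlocked, let $\widehat P=I$. If $v$ is locked, let $\widehat P$ be the projector onto the line spanned by $\ket s-K^{-1/2}\ket{\hat0}$. In both cases $\|P-\widehat P\|\le K^{-1/2}$. The ideal query is the unitary
\[ \widehat O=I+\widehat P\otimes(\pm\widehat G-I),\qquad\widehat G=\bigotimes_{u\ne v}\widehat g_u. \]
Let $\psi_t$ be the state obtained from $\psi_0$ by running the algorithm for $t$ ideal queries. It does not depend on $m$ or $R$.

\begin{lem}\label{lem:moves}
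Every record in the support of $\psi_t$ is a $(j,t)$-forest.
\end{lem}

\begin{proof}
If $v$ is locked, then $\widehat P\ket{\hat0}=0$. So $\widehat O$ does nothing when $y(v)=0$, and otherwise keeps $y(v)$ nonzero. For $u\in U$, the operator $\widehat g_u$ does not change the qubit $uv$, and $u$ stays occupied. For $u\notin U\cup\{v\}$, it fixes each state $\ket0\ket{\hat y}$ with $y\ne0$, and hence preserves the orthogonal complement of these states. In that complement $u$ is either unoccupied or a leaf attached to $v$, and it can pass between these cases only if $p_{uv}>0$. Thus each ideal query makes at most one move.
\end{proof}

Let $X_u$ project onto the records in which $u$ is occupied, and put $X=\sum_uX_u$.

\begin{lem}\label{lem:size}
If $Y$ is $\widehat O$ or $\widehat G$, then $\|\sqrt X\,Y\psi\|\le\|\sqrt X\psi\|+\sqrt{5\Delta}\,\|\psi\|$ for all $\psi$. In particular, $\|\sqrt X\psi_t\|\le\sqrt j+t\sqrt{5\Delta}$.
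\end{lem}

\begin{proof}
Let $\phi$ be the part of $\psi$ with a given block and a given $F'$. For $u\in U$ we have $\|X_uY\phi\|=\|X_u\phi\|$. For $u\notin U\cup\{v\}$, the only unoccupied state is $\ket0\ket{\hat0}$, and $\widehat g_u$ moves it by at most $2\sqrt{p_{uv}}$. Hence $\|X_uY\phi\|\le\|X_u\phi\|+2\sqrt{p_{uv}}\|\phi\|$. Finally, $\|X_vY\phi\|\le\|\phi\|$. Apply the triangle inequality in $\ell_2$ over all vertices and parts, using $1+4\Delta\le5\Delta$. The last claim follows because the algorithm's own operations commute with $X$.
\end{proof}

\subsection{Accuracy of the ideal queries}

\begin{lem}\label{lem:accuracy}
The true state $\Psi_T$ after $T$ queries satisfies
\[ \|\Psi_T-J\psi_T\|\le\frac{2T}{\sqrt K}+7T\big(\sqrt j+T\sqrt{5\Delta}\big)(mp)^{1/4}. \]
\end{lem}

\begin{proof}
Let $\psi$ be a unit vector supported on forests. As $\widehat P$ commutes with $J$,
\begin{equation}\label{eq:step}
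\|(OJ-J\widehat O)\psi\|\le2K^{-1/2}+\|(GJ-J\widehat G)\psi\|.
\end{equation}
We will construct an isometry $J'$, close to $J$, such that $GJ'=J'\widehat G$ exactly.

Fix a block and $F'$. Every vertex outside $U\cup\{v\}$ either meets no edge of $F$ or is a leaf attached to $v$. We can therefore factorise
\[ J=W\Big(\bigotimes_{u\ne v}\iota_u\Big)J_0 \]
as follows. The isometry $J_0$ creates the colours of $U\cup\{v\}$, controlled on the edges of $F$ inside this set. The maps $\iota_u$ are controlled on these colours. For $u\in U$, $\iota_u$ applies $A(q_{uv}(c))$ to the qubit $uv$. For $u\notin U\cup\{v\}$, it also creates the colour of $u$:
\[ \iota_u\ket0=\frac1{\sqrt m}\sum_b\ket bA(q_b)\ket0,\qquad \iota_u\ket1=\sum_b\sqrt{R(c(v),b)}\,\ket bA(q_b)\ket1, \]
where $q_b=p_{uv}mR(c(v),b)$. The unitary $W$ applies the rotations $A(q_e(c))$ to the pairs $e$ which do not meet $v$. It commutes with $G$.

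Define $J'$ by replacing each $\iota_u$ with a map $\iota'_u$. For $u\in U$, take $\iota'_u=I$. For the other vertices, introduce the unit vectors
\[ \ket{\mathrm{no}}=\sum_b\sqrt{\frac{1-q_b}{m(1-p_{uv})}}\,\ket b\ket0,\qquad \ket{\mathrm{yes}}=\sum_b\sqrt{R(c(v),b)}\,\ket b\ket1, \]
and take $\iota'_u=(\ket{\mathrm{no}}\bra0+\ket{\mathrm{yes}}\bra1)A_u$. In both cases $g_u\iota'_u=\iota'_u\widehat g_u$. Since $\widehat G$ preserves the edges inside $U\cup\{v\}$, it commutes with $J_0$. Hence $GJ'=J'\widehat G$.

For $u\notin U\cup\{v\}$, we have
\[ \iota_u\ket0=\sqrt{1-p_{uv}}\,\ket{\mathrm{no}}+\sqrt{p_{uv}}\,\ket{\mathrm{yes}},\qquad\|\iota_u\ket1-\ket{\mathrm{yes}}\|\le\sqrt{2mp}. \]
It follows that $\iota_u$ and $\iota'_u$ agree \emph{exactly} on the unoccupied state $\ket0\ket{\hat0}$. It also follows that $\|\iota_u-\iota'_u\|\le\delta:=5\sqrt{mp}$, and this bound holds for $u\in U$ as well.

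Split $\psi$ according to the block, $F'$, and the set $S\supseteq U$ of occupied vertices other than $v$. On each part, $J-J'$ has norm at most $\min\{2,\delta|S|\}\le\sqrt{2\delta|S|}$. The images of different parts are orthogonal. To see this, undo $W$. The block and $F'$ can then be read off, and for $u\notin U\cup\{v\}$ both $\iota_u$ and $\iota'_u$ map the occupied states into the orthogonal complement of their common image of $\ket0\ket{\hat0}$. Thus $\|(J-J')\psi\|\le\sqrt{2\delta}\,\|\sqrt X\psi\|$. The same holds for $\widehat G\psi$, so
\[ \|(GJ-J\widehat G)\psi\|\le\sqrt{2\delta}\,\big(\|\sqrt X\psi\|+\|\sqrt X\,\widehat G\psi\|\big). \]
Insert this in (\ref{eq:step}), apply Lemma~\ref{lem:size}, and sum over the $T$ queries, using $2\sqrt{10}<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
After the algorithm ends, test each of its $n$ outputs for validity, using only the first answer bit of a query. For these tests $G=\widehat G=I$. By (\ref{eq:step}), each adds at most $2/\sqrt K$ to the error in Lemma~\ref{lem:accuracy}. An ideal test leaves the forest unchanged, and accepts a locked vertex only if it is occupied.

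Let $\psi$ be the ideal state after the tests. Measuring its outputs, test results and record gives a list and a $(j,T)$-forest $F$ containing the locked entries of the list. By the definition of $J$, measuring the list and the colours in $J\psi$ has the same distribution as doing this and then drawing $c$ from $\mu_F$. The true state is within $\eta$ of $J\psi$, so the total variation distance is at most $\eta$.
\end{proof}

\section{Sampling from Gibbs distributions}
\label{sec:gibbs}

A sequence $0=\beta_0<\dots<\beta_\ell$ is a \emph{$B$-Chebyshev cooling schedule}~\cite{svv} if
\[ \frac{Z(2\beta_{i+1}-\beta_i)Z(\beta_i)}{Z(\beta_{i+1})^2}\le B \]
for all $i<\ell$; we allow $\beta_\ell$ to be finite. An \emph{instance} consists of a set $\Omega$, an energy function $H$, such a schedule, and reversible ergodic chains $M_i$ with stationary distributions $\pi_{\beta_i}$. The set $\Omega$ contains at least half of a known set of strings. A query to a string $x$, which may be made in superposition, returns whether $x\in\Omega$ and, if so, $H(x)$ and the row of every $M_i$ at $x$. The schedule is known, and we write $\pi=\pi_{\beta_\ell}$.

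We first recall the upper bounds. A quantum walk step for $M_i$ takes $O(1)$ queries, as does an attempt to prepare $\ket{\pi_0}$ which succeeds with probability at least $1/2$. Consecutive quantum samples in the schedule have squared overlap at least $1/B$~\cite[Section 3.2]{montanaro}. If $B=O(1)$ and all relaxation times are at most $\tau$, the algorithm of~\cite{wocjan} therefore prepares $\ket\pi$ to within $\epsilon$ using $O(\ell\sqrt\tau\log^2(\ell/\epsilon))$ walk steps. Take $\epsilon$ inverse polynomial in $k$. Repeating this $O(k)$ times, or running it once and applying (\ref{eq:mse}), gives the upper bounds in Table~\ref{tab:results}.

\begin{thm}\label{thm:main}
There are constants $B,\gamma,\ell_0,\tau_0>0$ such that the following holds for all $\ell\ge\ell_0$ and $\tau_0\le\tau\le e^{\gamma\ell^2}$. There is a distribution on instances, each with $\log|\Omega|=\Theta(\ell^2)$, a $B$-Chebyshev schedule of length $\ell$ and relaxation times at most $\tau$, with these properties. Let $j\ge0$, $k\ge1$ and $n$ be integers which are at most $e^{\gamma\ell^2}$, and let an algorithm be given $j$ copies of $\ket\pi$ and make $T$ queries.
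\begin{enumerate}
\item[(a)] If $T\le\gamma k\ell\sqrt\tau$, the average total variation distance between its output and $j+k$ independent samples from $\pi$ is at least $1-e^{-\gamma\ell^2}$.
\item[(b)] If $T\le\gamma k\ell\sqrt\tau$, its output state $\rho$ has average fidelity $\bra\pi^{\otimes(j+k)}\rho\ket\pi^{\otimes(j+k)}$ at most $e^{-\gamma\ell^2}$. This remains true if it is also given $n$ independent classical samples from $\pi$.
\item[(c)] If on every instance it outputs a list of $n$ states with effective size $k\ge9$, then
\[ j+\frac{T}{\min\{\ell\sqrt\tau,\tau\}}\ge\gamma k. \]
If moreover $j=0$, then $T\ge\gamma\ell\sqrt\tau$.
\end{enumerate}
\end{thm}

\subsection{The hard instances}

Throughout, $\ell$ is sufficiently large. Put $r=\lfloor\sqrt{\tau/\tau_0}\rfloor$ and $D=\ell r$. We use the model of Section~\ref{sec:graph} with the following parameters.

\begin{itemize}
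\item $V$ is the union of layers $V_0,\dots,V_D$ of sizes $N_t=\lceil e^{2\ell^2-t^2/r^2}\rceil$. A vertex of $V_t$ has \emph{depth} $t$. It is locked if $t>D/2$, and \emph{deep} if $t\ge3D/4$. We take $K$ to be the least power of two which is at least $e^{\ell^2/8}$.
\item Put $d=1000\ell^2$. For $u\in V_t$ and $v\in V_{t+1}$, set $p_{uv}=d/N_{t+1}$. For all other pairs, set $p_{uv}=0$.
\item The $m=\lceil e^{\ell^2/16}\rceil^2$ colours are the vertices of the 8-regular Margulis--Gabber--Galil expander. The nontrivial eigenvalues of its transition matrix $R_0$ have modulus at most $5\sqrt2/8<0.9$~\cite[Section 8]{hlw}. Set $R=(1-\theta)I+\theta R_0$, where $\theta=1/(2r^2)$.
\end{itemize}

Let $\Omega$ be the set of names, give $V_t$ energy $D-t$, and put $\beta_i=2i/r$. For $0\le i\le\ell+1$ we have $\sum_{t=0}^De^{-(t-ir)^2/r^2}=\Theta(r)$, so completing the square gives
\[ Z(\beta_i)=\Theta\big(re^{2\ell^2-2i\ell+i^2}\big). \]
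Hence $\beta_0,\dots,\beta_\ell$ is a $B$-Chebyshev schedule for an absolute constant $B$, and $|\Omega|=\Theta(re^{2\ell^2})$. The locked vertices form an $O(e^{-\ell^2/4})$ fraction of $V$, so almost every string $(v,s)$ is a name. As a distribution on $V$, $\pi$ does not depend on the random choices, and
\begin{equation}\label{eq:deep}
\pi(\text{not deep})=O(e^{-\ell^2/16}).
\end{equation}

To define $M_i$, write $w_t=\pi_{\beta_i}(V_t)$ and $a_t=\min\{w_t,w_{t+1}\}$. For each edge $uv$ between $V_t$ and $V_{t+1}$, set
\begin{equation}\label{eq:chain}
\pi_{\beta_i}(u)M_i(u,v)=\pi_{\beta_i}(v)M_i(v,u)=\frac{a_t}{8dN_t}.
\end{equation}
With the remaining probability the chain stays where it is. The next lemma is proved in Appendix~\ref{app:gap}.

\begin{lem}\label{lem:gap}
If $r\le e^{\ell^2/200}$, then except with probability $e^{-\ell^2}$, every $M_i$ is a lazy reversible ergodic chain with relaxation time $O(r^2)$, and all degrees are $O(\ell^2e^{2\ell/r})$.
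\end{lem}

Call such instances \emph{good}. The distribution in Theorem~\ref{thm:main} is the random instance conditioned on being good, with $\tau_0$ chosen to absorb the constant in $O(r^2)$. The conditioning changes probabilities by at most $e^{-\ell^2}$, so we can work with the unconditioned graph. When $\tau\ge\ell^2$, each state has only $O(\log|\Omega|)$ neighbours, as it would under single-site updates.

Two graph queries simulate one query to the instance, so from now on $T$ counts graph queries. We may assume that $T=O(k\ell\tau)$. For small enough $\gamma$, the numbers $r$, $T$ and $j+k+n$ are then all at most $e^{\ell^2/200}$. Since $mp=O(\ell^2e^{-7\ell^2/8})$ and $\Delta=O(\ell^2e^{2\ell})$, the error in Theorem~\ref{thm:forest} satisfies
\[ \eta\le\xi:=e^{-\ell^2/20}. \]
We will sample $\mu_F$ by declaring each edge of $F$ \emph{active} independently with probability $\theta$. The colour takes a step of $R_0$ along an active edge and is unchanged along any other edge.

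\begin{lem}\label{lem:trees}
In a $(j,T)$-forest, at most $j+4T/D$ trees contain a deep vertex.
\end{lem}

\begin{proof}
Give a tree of maximum depth $t$ the weight $\min\{D/4,\max\{0,t-D/2\}\}$. The initial total weight is at most $jD/4$. A move at $v$ affects only one tree, and any new leaf is at most one layer deeper than $v$. Either $v$ was already in that tree or it has depth at most $D/2$. In both cases the total weight rises by at most 1. Each tree containing a deep vertex has weight $D/4$.
\end{proof}

\subsection{Independent samples and quantum samples}

Put $h=\lceil\ell^2/100\rceil$. Call a list \emph{separated} if all its entries are names of deep vertices and their colours are pairwise at distance at least $2h$ in the expander. A ball of radius $2h$ contains at most $9^{2h}\le me^{-\ell^2/16}$ colours, and two independent samples coincide with probability at most $1/N_D$. By (\ref{eq:deep}) and a union bound, a list of at most $e^{\ell^2/200}$ independent samples from $\pi$ is separated except with probability $\xi$, where the probability includes the choice of colours.

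\begin{prop}\label{prop:separated}
An algorithm which is given $j$ copies of $\ket\pi$ and makes $T\le kD/8$ graph queries outputs a separated list of length $j+k$ with probability at most $2\xi$.
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:forest}, and condition on the forest and the list. We may assume that the entries are distinct deep vertices. Suppose that they lie in $b$ trees, and put $g=j+k-b$. By Lemma~\ref{lem:trees}, $g\ge k/2$, so $T\le gD/4$.

In each of these trees, take the smallest subtree containing the listed vertices. Every vertex of these subtrees is listed or has degree at least two. Together they therefore have at most $j+k+T-b=T+g$ edges.

Consider a subtree with $n'\ge2$ listed vertices, and a closed walk which crosses each of its edges twice. This walk divides into $n'$ stretches, each joining two different listed vertices. If the list is separated, each stretch crosses active edges at least $2h$ times, so the subtree has at least $n'h$ active edges. Summing over the subtrees, at least $gh$ edges must be active. The probability of this is at most
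\[ \binom{T+g}{gh}\theta^{gh}\le\Big(\frac{e\theta(D/4+1)}{h}\Big)^{gh}\le\Big(\frac{e\ell}{h}\Big)^{gh}\le\xi.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
On average over the instance, independent samples are separated with probability at least $1-\xi$, and the algorithm's output is separated with probability at most $2\xi$. So the average total variation distance is at least $1-3\xi$, which gives (a).

For (b), consider the algorithm which receives $j+n$ copies of $\ket\pi$ and measures $n$ of them to supply the classical samples. It runs the given algorithm, measures $\rho$, and outputs all $n+j+k$ strings. By Proposition~\ref{prop:separated}, with $j+n$ in place of $j$, this list is separated with probability at most $2\xi$. Fix the instance and the classical samples. Let $\Pi$ project onto the outputs which complete those samples to a separated list, and put $\ket\phi=\ket\pi^{\otimes(j+k)}$. Applying the triangle inequality to $\sqrt\rho\,\ket\phi$ gives
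\begin{equation}\label{eq:fidelity}
\bra\phi\rho\ket\phi\le2\tr(\Pi\rho)+2\|(I-\Pi)\ket\phi\|^2.
\end{equation}
The right-hand side has average at most $6\xi$.
\end{proof}

\subsection{Correlated samples}

A list of large effective size need not be separated. However, it must spread its weight over many colours, and this is enough for a lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $z_a$ be the fraction of entries which are deep and have colour $a$, and let $\pi_a$ be the corresponding probability under $\pi$. Fix a good instance together with its colouring. Apply the definition of effective size to the function which is zero on vertices that are not deep, and assigns an independent random sign to each colour class of deep vertices. Averaging over the signs gives $\E\sum_a(z_a-\pi_a)^2\le1/k$. Applying the definition to the indicator of the deep vertices gives $\E\sum_az_a\ge\pi(\text{deep})-k^{-1/2}$.

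The average of $\sum_a\pi_a^2$ over the colourings is at most $1/m+1/N_D$. Both $\sum_az_a^2$ and $\sum_az_a$ lie in $[0,1]$. Hence, under the distribution supplied by Theorem~\ref{thm:forest},
\begin{equation}\label{eq:moments}
\E\sum_az_a^2\le\frac3k,\qquad\E\sum_az_a\ge\frac12.
\end{equation}

For each tree containing a deep entry, define its \emph{core} to be the set of vertices of degree at least two, or one arbitrary vertex if there are none. Each core is connected, and every other vertex of the tree is a leaf attached to it. The cores have at most $T$ edges in total. Deleting their active edges leaves $C$ monochromatic pieces, where by Lemma~\ref{lem:trees}
\[ \E C\le j+4T/D+\theta T. \]
Let $z$ be the fraction of entries which are deep and either lie in a core or are joined to one by an inactive edge. By (\ref{eq:moments}), $\E z\ge(1-\theta)/2\ge1/4$. These entries have at most $C$ colours, so $z\le(C\sum_az_a^2)^{1/2}$. By Cauchy--Schwarz,
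\[ \frac1{16}\le(\E z)^2\le\E C\cdot\E\sum_az_a^2\le\frac3k\Big(j+\frac{4T}{\ell r}+\frac T{2r^2}\Big). \]
This is the first claim. If $j=0$ and $T<D/4$, then no tree contains a deep vertex, which contradicts (\ref{eq:moments}).
\end{proof}

We stress that these are worst-case black-box bounds. They do not exclude faster algorithms which use the structure of a particular system, such as the Ising model.

\section{Copying without a cooling schedule}
\label{sec:copy}

In Theorem~\ref{thm:main}, a new quantum sample can always be made by starting again. If this option is removed, the difference between classical and quantum warm starts becomes exponential.

Let $N$ be a large power of two. Take two layers of $N$ vertices, all locked, with $K=N$ and a single colour. Join each pair in different layers with probability $d/N$, where now $d=\lceil1000\ln N\rceil$. Consider the chain which crosses each edge with probability $1/(4d)$ and otherwise stays put. The argument of Appendix~\ref{app:gap} shows that, with high probability, all degrees are at most $2d$ and the Laplacian is at least half its expectation. The chain then has relaxation time $O(1)$ and uniform stationary distribution $\pi$. So one classical sample yields another, almost independent, in $O(\log N)$ steps.

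\begin{thm}
Let $j,T\le N^{1/100}$. For any algorithm which is given $j$ copies of $\ket\pi$ and makes $T$ queries to this graph, the average fidelity of its output with $\ket\pi^{\otimes(j+1)}$ is $O(N^{-1/10})$.
\end{thm}

\begin{proof}
Compare the model with a second one which has the same $p_{uv}$, but $m=\lceil\sqrt N\rceil$ colours and $R=I$. In both models, with $n=j+1$, we have $\eta=O(N^{-1/10})$. Let $Q$ be the projector of the output onto $\ket\pi^{\otimes(j+1)}$, controlled on the keys. The average fidelity is $\|Q\Psi_T\|^2$. Since $Q$ commutes with $J$, Lemma~\ref{lem:accuracy} shows that $\|Q\Psi_T\|$ is within $\eta$ of $\|Q\psi_T\|$. The ideal state $\psi_T$ is the same in both models, so it suffices to bound the fidelity in the second.

As all vertices are locked, a $(j,T)$-forest has at most $j$ trees. As $R=I$, each tree is monochromatic. By Theorem~\ref{thm:forest}, measuring the output gives $j+1$ names with distinct colours with probability at most $\eta$. Independent samples have distinct colours except with probability $(j+1)^2(1/m+1/N)$. Now apply (\ref{eq:fidelity}), with $\Pi$ the projector onto lists of names with distinct colours.
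\end{proof}

\appendix

\section{Relaxation times of the hard instances}
\label{app:gap}

We use the following form of the matrix Chernoff bound~\cite{tropp}. Suppose that independent positive semidefinite matrices of dimension $n$ each have norm at most $\kappa$, and that their sum has expectation $I$. Then the sum is at least $I/2$, except with probability $ne^{-1/(8\kappa)}$.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The number of neighbours of a given vertex in an adjacent layer is binomial. For a vertex of $V_t$ its mean is $d$ in the next layer and $dN_{t-1}/N_t\in[d,2de^{2\ell/r}]$ in the previous one. Let $V_{t,a}$ be the set of vertices of $V_t$ with colour $a$. By the scalar Chernoff bound, except with probability $e^{-\ell^2}/2$, all these degrees are at most twice their means and $N_t/(2m)\le|V_{t,a}|\le2N_t/m$ for all $t$ and $a$. Under (\ref{eq:chain}), the probability of moving in either direction is then at most $1/4$, so the chains are well defined and lazy.

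Fix a colouring with these class sizes. Give the pairs between $V_t$ and $V_{t+1}$ conductances $q_{uv}$. Let $u\in V_{t,a}$ and $v\in V_{t+1,b}$ satisfy $q_{uv}>0$, so that $R(a,b)\ge\theta/8$. Send a unit flow uniformly from $u$ to $V_{t+1,a}$, then to $V_{t,b}$, and then to $v$. The three stages have total conductances at least $d/4$, $d\theta N_t/(32m)\ge d$ and $d/4$. The effective resistance between $u$ and $v$ is therefore at most $(2+1+2)^2/d=25/d$.

This resistance is the norm of the Laplacian of the edge $uv$, after normalising by the expected Laplacian on the complement of the constant functions. We apply the matrix Chernoff bound to each pair of layers. Except with total probability $2|\Omega|e^{-d/200}\le e^{-\ell^2}/2$, the set $E_t$ of edges between $V_t$ and $V_{t+1}$ satisfies
\begin{equation}\label{eq:sparsify}
\sum_{uv\in E_t}(f(u)-f(v))^2\ge\frac12\sum_{u\in V_t,\,v\in V_{t+1}}q_{uv}(f(u)-f(v))^2
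\end{equation}
for all $t$ and all real $f$.

Let $\nu_t$ be the distribution on $V_t$ which chooses a uniform colour and then a uniform vertex of that colour. Write $f_t$ and $\sigma_t^2$ for the mean and variance of $f$ under $\nu_t$. Draw $u$ from $\nu_t$, move its colour by one step of $R$, and draw $v$ uniformly from the vertices of $V_{t+1}$ with the new colour. The right-hand side of (\ref{eq:sparsify}) is at least $(dN_t/8)\,\E(f(u)-f(v))^2$. The nontrivial eigenvalues of $R$ lie in $[0,1-\theta/10]$, so the covariance of $f(u)$ and $f(v)$ is at most $(1-\theta/10)\sigma_t\sigma_{t+1}$. Hence the Dirichlet form of $M_i$ satisfies
\begin{equation}\label{eq:dirichlet}
\mathcal E(f)\ge\frac1{64}\sum_{t<D}a_t\Big[(f_t-f_{t+1})^2+\frac\theta{10}(\sigma_t^2+\sigma_{t+1}^2)\Big].
\end{equation}
The uniform distribution on $V_t$ is at most $2\nu_t$, so
\begin{equation}\label{eq:variance}
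\Var_{\pi_{\beta_i}}(f)\le2\sum_tw_t\sigma_t^2+2\Var_{t\sim w}(f_t).
\end{equation}

Up to a factor of two, $w_t$ is proportional to $e^{-(t-ir)^2/r^2}$, whose mode $ir$ lies in $\{0,\dots,D\}$. Every layer $t$ thus has an adjacent layer of weight at least $w_t/(2e)$. By (\ref{eq:dirichlet}), the first term of (\ref{eq:variance}) is $O(\mathcal E(f)/\theta)$.

Next, since $\sum_{x\ge0}e^{-x^2/r^2}\le r+1$, the side of the cut $\{t,t+1\}$ which avoids the mode has weight $O(ra_t)$. Any set of layers which avoids the mode is covered by such tails, taken over its boundary cuts. The path with weights $w_t$ and edge weights $a_t$ therefore has conductance $\Omega(1/r)$. Cheeger's inequality~\cite{lpw} gives
\[ \Var_{t\sim w}(f_t)=O(r^2)\sum_{t<D}a_t(f_t-f_{t+1})^2. \]
Both terms of (\ref{eq:variance}) are thus $O(r^2)\,\mathcal E(f)$. As $M_i$ is lazy, its relaxation time is $O(r^2)$.
\end{proof}

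\end{document}
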